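\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\Fn}{\mathscr{F}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{{\bf Elementary Convergence Rates for Shape-Constrained\\
Density Estimation by Warping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density with a known number of modes can be estimated by warping a template and maximizing the likelihood. Dasgupta, Pati, Jermyn and Srivastava state that, for a density of smoothness $\beta$, the Hellinger error is of order $n^{-\beta/(2\beta+1)}\sqrt{\log n}$ outside an event of exponentially small probability. We derive their inequality from their approximation condition, for every $\beta>0$, using one grid and Markov's inequality in place of empirical process theory. The approximation condition does not follow from their assumptions, and the theorem as printed is false. After correcting the tuning of the estimator, we prove the theorem under its original assumptions for all $\beta\le1$, and for all $\beta>0$ when smoothness is imposed on the square-root slope of the warping function. For $\beta>1$ we show that no estimator satisfies the inequality under the original assumptions. All proofs are self-contained.
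\end{abstract}

\tableofcontents

\section{Introduction}

Knowledge of the number of modes is a natural constraint in density estimation. Its study goes back to the work of \citet{grenander} on monotone densities, for which maximum likelihood has Hellinger rate $n^{-1/3}$ when the density and its support are bounded \citep[Example 7.4.2]{geer}. For an arbitrary number of modes, \citet{dpjs} proposed to compose a piecewise linear template with a warping function from a finite-dimensional family. Their main result, Theorem 2 of that paper, concerns the resulting estimate $\hat p$ of a density $p_0$ of H\"older or Sobolev smoothness $\beta$. It asserts that
\begin{equation}
P\big(\|\hat p^{1/2}-p_0^{1/2}\|_2\ge\epsilon_n^*\big)
\le 5\exp\{-C_2n(\epsilon_n^*)^2\}+\exp\{-\tfrac14C_1n(\epsilon_n^*)^2\},
\label{eq:main}
\end{equation}
where
\[
\epsilon_n^*=M_1r_n\sqrt{\log n},\qquad r_n=n^{-\beta/(2\beta+1)}.
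\]
All our references to this result are to the arXiv version of April 2018.

The original argument, like that of \citet{dps} for unconstrained densities, bounds an entropy integral and then applies Theorems 1 and 4 of \citet{ws}, which rest on chaining with brackets. Recent general results on sieve maximum likelihood, such as \citet{kaji}, also go through bracketing integrals. We show that none of this machinery is needed here.

The original argument also requires a bound on the approximation error, which it takes from its Corollary 1. That corollary is incorrect, and \emph{the theorem cannot be proved as printed}. There are two separate obstructions. First, the template is given boundary height $\omega\asymp1/\log n$, which creates a bias that decays only logarithmically. This is repaired by taking $\omega=r_n^2$. Second, for $\beta>1$ the assumptions do not permit the claimed rate, whatever the estimator. We prove \eqref{eq:main} throughout the remaining range $\beta\le1$. For general $\beta$ we prove it under the approximation bound used in the original argument, and we give an explicit sufficient condition for that bound.

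Our tools have well-known antecedents. Applying Markov's inequality to square roots of likelihood ratios is standard in work on minimum description length \citep{bc,zhang}, and the quantity $S_n$ below is a variant of the Shtarkov integral used by \citet{gm}. The discrepancy $D_\alpha$, and its use to bound the likelihood of one approximating density, come from \citet{ws}. One step uses randomized rounding, familiar from \citet{rt}. The lower bound uses the method of \citet{assouad}; that Hellinger rates deteriorate for smooth densities not bounded away from zero was shown, without shape constraints, by \citet{birge}.

\subsection{Summary of method}

Write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, and let $X_1,\dots,X_n$ be independent with density $p_0$. For each density $p$, the random variable
\[
W(p)=e^{nH^2(p,p_0)/2}\prod_{i=1}^n\sqrt{p(X_i)/p_0(X_i)}
\]
has mean at most one. Moving the parameters of $p$ to a nearby point of a grid of mesh $n^{-4}$ changes $W(p)$ by a bounded factor. Hence $\E\sup_pW(p)$ is at most a constant times the number of grid points. A density that is far from $p_0$ and has high likelihood makes $W$ large, so Markov's inequality gives \eqref{eq:main}.

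For the approximation error, observe that the square root of a warping function at $t$ is the $\ltwo[0,t]$ norm of its square-root slope. The triangle inequality therefore turns $\ltwo$ approximation of that slope into Hellinger approximation of the density.

\subsection{Overview}

Sections~\ref{sec:geometry} and~\ref{sec:estimation} define the model and the estimator. Section~\ref{sec:results} states the convergence results for the original number of basis elements, and Section~\ref{sec:extension} treats larger sieves. Section~\ref{sec:counter} states the counterexamples, and Section~\ref{sec:discussion} concludes. The proofs are in the Appendix; the replacement for the original probabilistic argument is Appendix~\ref{app:one} alone.

\section{Densities as Warped Templates}
\label{sec:geometry}

Fix $M\ge1$. A continuous density $p_0$ on $[0,1]$ has $M$ modes if there are points $0=b_0<b_1<\dots<b_{2M}=1$ such that $p_0$ is strictly increasing on $[b_j,b_{j+1}]$ for even $j$ and strictly decreasing for odd $j$. Suppose also that $p_0$ vanishes exactly at $0$ and $1$. Put $f_0=p_0/p_0(b_1)$, and call $\lambda_0=(f_0(b_2),\dots,f_0(b_{2M-1}))$ the \emph{height ratio vector}. Let $\Lambda\subset(0,\infty)^{2M-2}$ be the set of all such vectors. When $M=1$ this parameter is absent.

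For $\lambda\in\Lambda$ and $\omega\ge0$, the \emph{template} $g_\lambda^\omega$ is the piecewise linear function with values $\omega,1,\lambda_1,\dots,\lambda_{2M-2},\omega$ at the knots $j/(2M)$, $0\le j\le2M$. Write $g=g_{\lambda_0}^0$. On $[b_j,b_{j+1}]$, apply to $f_0$ the inverse of the corresponding linear piece of $g$. This defines a continuous increasing bijection $\gamma_0$ of $[0,1]$ such that
\[
f_0=g\circ\gamma_0 .
\]

\section{Estimation of the parameters}
\label{sec:estimation}

Every unit vector $q\in\ltwo[0,1]$ defines a warping function $\gamma_q(t)=\int_0^tq^2$. Let $\mathbf 1,B_1,B_2,\dots$ be an orthonormal basis of $\ltwo[0,1]$, and let $V_J$ be the span of $\mathbf 1,B_1,\dots,B_J$. The Fourier basis, which \citet{dpjs} use in their implementation, is ordered by frequency. They parameterize $q$ by the exponential map
\[
q=\cos(\|v\|_2)\mathbf 1+\sin(\|v\|_2)\frac{v}{\|v\|_2},
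\qquad v=\sum_{j=1}^Jc_jB_j,\quad\|v\|_2\le2\pi .
\]
Its image is exactly the unit sphere of $V_J$, so we can work with $q$ directly. Their sieve is then
\[
\Fn=\Big\{p_{\lambda,q}=\frac{g_\lambda^\omega\circ\gamma_q}{\int_0^1g_\lambda^\omega\circ\gamma_q}
\;:\;\lambda\in\Lambda_n,\ q\in V_J,\ \|q\|_2=1\Big\},
\]
where $\Lambda_n=\Lambda\cap(\Omega_1/\log n,\ \Omega_1\log n]^{2M-2}$ for a constant $\Omega_1>0$. The estimate $\hat p$ is any measurable maximizer of $\prod_ip(X_i)$ over $\Fn$. Our proofs apply equally if the supremum is attained only up to a fixed factor.

The tuning parameters $J\ge1$ and $\omega$ depend on $n$. They do not appear in the statement of the original theorem, but its proof takes $J\asymp n^{1/(2\beta+1)}$ and $\omega=\Omega/\log n$.

\section{Asymptotic Convergence Results}
\label{sec:results}

The hypotheses of \citet{dpjs} are the following.
\begin{itemize}
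\item Assumption 1: $p_0$ is a continuous density on $[0,1]$ that vanishes exactly at the two endpoints.
\item Assumption 2: $p_0$ has $M$ modes, in the sense of Section~\ref{sec:geometry}.
\item Assumption 3: $p_0$ has H\"older or Sobolev smoothness $\beta$.
\end{itemize}
We say that \eqref{eq:main} \emph{holds} if it is true for all large $n$ with some positive constants $M_1,C_1,C_2$. Since $H\le\sqrt2$, finitely many further values of $n$ can be included in our results by increasing $M_1$. Constants may depend on $p_0$ and on the other fixed quantities, but never on $n$.

For $0<\alpha\le1$, put $D_\alpha(p)=\int p_0^{1+\alpha}p^{-\alpha}-1$. The approximation condition is
\begin{equation}
D_\alpha(p_n)=O(r_n^2\log n)\quad\text{for some fixed $\alpha\in(0,1]$ and some nonrandom $p_n\in\Fn$.}
\label{eq:approx}
\end{equation}
Since $D_1(p)=\int(p_0-p)^2/p$, the case $\alpha=1$ is precisely the bound from which the original proof deduces \eqref{eq:main}. Our first theorem contains that deduction in full.

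\begin{theorem}
\label{thm:one}
Let $\beta>0$, $1/n\le\omega\le1$ and $J=O(n^{1/(2\beta+1)})$, with any basis. If $p_0$ satisfies Assumption 1 and \eqref{eq:approx}, then \eqref{eq:main} holds for every sufficiently large $M_1$, with $C_1=\alpha$, $C_2=1/8$, and the factor $5$ replaced by $1$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Once the boundary height is corrected, \eqref{eq:approx} can be verified. This is done in Appendix~\ref{app:two} and gives the next result.

\begin{theorem}
\label{thm:two}
Let $p_0$ satisfy Assumptions 1 and 2, and take $\omega=r_n^2$ and $J\asymp n^{1/(2\beta+1)}$. Then \eqref{eq:main} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $0<\beta<1$, $p_0$ is H\"older of order $\beta$, and the basis is the Fourier basis.
\item[(ii)] $\beta>0$, the basis is arbitrary, and $\gamma_0=\gamma_{q_0}$ for a unit vector $q_0$ with $\dist_{\ltwo}(q_0,V_J)=O(J^{-\beta})$.
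\end{enumerate}
\end{theorem}

For the Fourier basis, (ii) applies whenever $q_0$ is in the periodic H\"older or $\ltwo$-Sobolev space of order $\beta$.

\section{Extension to larger sieves}
\label{sec:extension}

When $\beta\le1$, the shape constraint alone controls the random error, however many basis elements are used. We can then increase $J$ and cover all remaining cases of Assumption 3 in this range.

\begin{theorem}
\label{thm:three}
Let $0<\beta\le1$. Take the Fourier basis, $\omega=r_n^2$ and any $J\ge n^\kappa$, where $\kappa>2\beta/(2\beta+1)$ is fixed. Then \eqref{eq:main} holds for every $p_0$ satisfying Assumptions 1 and 2.
\end{theorem}

For $\beta<1/2$ this permits the original order of $J$. Thus we enlarge $J$ only for H\"older smoothness $\beta=1$ and Sobolev smoothness $1/2\le\beta\le1$. The proof is in Appendix~\ref{app:three}.

\section{Counterexamples to the original statement}
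\label{sec:counter}

The following result, proved in Appendix~\ref{app:four}, shows that $\omega$ must be changed and that an additional hypothesis is unavoidable when $\beta>1$.

\begin{theorem}
\label{thm:four}
\begin{enumerate}
\item[(i)] Let $M=1$, $p_0(t)=6t(1-t)$ and $\omega=\Omega/\log n$ with $\Omega>0$. Then \eqref{eq:main} fails for every $\beta>0$, every basis and every choice of $J$.
\item[(ii)] Let $\beta>1$ and $M\ge1$. For every sequence of density estimators there is a single $p_0$, satisfying Assumptions 1 and 2 and both versions of Assumption 3, for which \eqref{eq:main} fails.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:three} and~\ref{thm:four} together determine the exact range of validity of the original claim.

\begin{cor}
The basis, $J$ and $\omega$ can be chosen so that \eqref{eq:main} holds for every $p_0$ satisfying Assumptions 1--3 if and only if $\beta\le1$.
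\end{cor}

\section{Discussion}
\label{sec:discussion}

The factor $\sqrt{\log n}$ in \eqref{eq:main} already pays for a grid of polynomially small mesh. On such a grid, neighboring parameters have comparable likelihoods for every sample, which is why chaining can be dropped.

The approximation step needs more care than an appeal to Fourier approximation of $p_0$. The function being expanded is $\sqrt{\dot\gamma_0}$, which on each monotone piece is a multiple of $|p_0'|^{1/2}$ and does not inherit the smoothness of $p_0$. We have not determined the best rate under Assumptions 1--3 for $\beta>1$, or the smallest $J$ that suffices in Theorem~\ref{thm:three}.

\appendix

\section{Proof of Theorem \ref{thm:one}}
\label{app:one}

In all proofs $n$ is large. For a bounded positive function $u$, define
\[
\rho(u)=\int\sqrt{up_0},\qquad
W(u)=e^{n(1-\rho(u))}\prod_{i=1}^n\sqrt{\frac{u(X_i)}{p_0(X_i)}},\qquad
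S_n=\E\sup_{p\in\Fn}W(p).
\]
The supremum is measurable because $W(p_{\lambda,q})$ is continuous in $(\lambda,q)$. For a density $p$ we have $1-\rho(p)=H^2(p,p_0)/2$, so $W$ agrees with the variable in the Introduction. By independence,
\begin{equation}
\E W(u)=\big(\rho(u)e^{1-\rho(u)}\big)^n\le1 .
\label{eq:mean}
\end{equation}

\begin{lem}
\label{lem:grid}
If $1/n\le\omega\le1$ and $J<n$, then $S_n\le e^2(2n^5)^{J+2M-1}$.
\end{lem}

\begin{proof}
In orthonormal coordinates, $(\lambda,q)$ lies in $[-n,n]^{J+2M-1}$. Cut this cube into cubes of side $n^{-4}$, and select one admissible parameter from each small cube that contains one. Let $(\lambda',q')$ be the point selected in the cube of $(\lambda,q)$. Write $f,f'$ for the two warped templates and $p,p'$ for their normalizations.

The templates take values in $[1/n,n]$ and are $2Mn$-Lipschitz. By Cauchy--Schwarz, $\|\gamma_q-\gamma_{q'}\|_\infty\le2\|q-q'\|_2$. Hence
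\[
\|f-f'\|_\infty\le4Mn\|q-q'\|_2+\|\lambda-\lambda'\|_\infty\le(4Mn^{3/2}+1)n^{-4}\le n^{-2}.
\]
So $f$ and $f'$ agree within a factor $1+1/n$. The same is then true of their integrals, and of $\sqrt p$ and $\sqrt{p'}$. In particular $\rho(p')\le\rho(p)+1/n$, and
\[
W(p)\le e(1+1/n)^nW(p')\le e^2W(p').
\]
Now sum \eqref{eq:mean} over the selected points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $R=\prod_ip_0(X_i)/p_n(X_i)$, so that $\E R^\alpha=(1+D_\alpha(p_n))^n\le e^{nD_\alpha(p_n)}$. The likelihood of $\hat p$ is at least that of $p_n$, so
\[
e^{nH^2(\hat p,p_0)/2}=W(\hat p)\prod_i\sqrt{\frac{p_0(X_i)}{\hat p(X_i)}}\le\sqrt R\,\sup_{p\in\Fn}W(p).
\]
If $H(\hat p,p_0)\ge\epsilon$, one of the two factors on the right is at least $e^{n\epsilon^2/4}$. Markov's inequality gives
\begin{equation}
P\big(H(\hat p,p_0)\ge\epsilon\big)\le S_ne^{-n\epsilon^2/4}+e^{nD_\alpha(p_n)-\alpha n\epsilon^2/2}.
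\label{eq:oracle}
\end{equation}
Take $\epsilon=\epsilon_n^*$, so that $n\epsilon^2=M_1^2n^{1/(2\beta+1)}\log n$. For large $M_1$, Lemma~\ref{lem:grid} gives $\log S_n\le n\epsilon^2/8$, and \eqref{eq:approx} gives $D_\alpha(p_n)\le\alpha\epsilon^2/4$. The right side of \eqref{eq:oracle} is then at most $e^{-n\epsilon^2/8}+e^{-\alpha n\epsilon^2/4}$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}
\label{app:two}

In this section Assumptions 1 and 2 hold and $\omega=r_n^2$; note that $1/n\le\omega\le1$. For a unit vector $q$, write $F_q=\sqrt{g\circ\gamma_q}$. Distances to $V_J$ are taken in $\ltwo$.

\begin{lem}
\label{lem:transfer}
Let $0<\alpha\le1$ and $s=2+2\alpha$. Suppose that there are unit vectors $\tilde q=\tilde q_n$ with
\[
\|F_{\tilde q}-\sqrt{f_0}\|_s+\dist(\tilde q,V_J)=O(r_n).
\]
Then $D_\alpha(p_n)=O(r_n^2)$ for some $p_n\in\Fn$.
\end{lem}

\begin{proof}
The template $g$ is Lipschitz and $g(x)\ge c\min(x,1-x)$ for some $c>0$. Integrating the resulting bound $|(\sqrt g)'(x)|\le C\{x^{-1/2}+(1-x)^{-1/2}\}$ gives
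\[
|\sqrt{g(x)}-\sqrt{g(y)}|\le2C\big(|\sqrt x-\sqrt y|+|\sqrt{1-x}-\sqrt{1-y}|\big).
\]
Now $\sqrt{\gamma_q(t)}$ and $\sqrt{1-\gamma_q(t)}$ are the norms of $q$ in $\ltwo[0,t]$ and $\ltwo[t,1]$. The triangle inequality therefore yields $\|F_q-F_{\tilde q}\|_\infty\le4C\|q-\tilde q\|_2$.

Let $q$ be the normalized projection of $\tilde q$ on $V_J$, so that $\|q-\tilde q\|_2\le2\dist(\tilde q,V_J)$. Put $f=g_{\lambda_0}^\omega\circ\gamma_q$. Then $f\ge\omega$, and $0\le g_{\lambda_0}^\omega-g\le\omega$ gives $\|\sqrt f-\sqrt{f_0}\|_s=O(r_n)$. In particular, the normalizing constants $\|\sqrt f\|_2$ and $\|\sqrt{f_0}\|_2$ differ by $O(r_n)$. Thus $p_n=p_{\lambda_0,q}$, which lies in $\Fn$ for large $n$, satisfies
\[
\|\sqrt{p_n}-\sqrt{p_0}\|_s=O(r_n),\qquad p_n\ge c'r_n^2
\]
for some $c'>0$. For $y\ge0$, Taylor's formula gives $y^s-1\le s(y-1)+C'\{(y-1)^2+|y-1|^s\}$. Substitute $y=\sqrt{p_0/p_n}$ and integrate against $p_n$. The linear term contributes $s(\rho(p_n)-1)\le0$, so
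\[
D_\alpha(p_n)\le C'\big\{\|\sqrt{p_n}-\sqrt{p_0}\|_2^2+(c'r_n^2)^{-\alpha}\|\sqrt{p_n}-\sqrt{p_0}\|_s^s\big\}=O(r_n^2).\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:bumps}
Let $p_0$ be H\"older of order $\mu\in[0,1)$, where $\mu=0$ imposes no condition. Take the Fourier basis and $J\ge cn^\kappa$, where $c>0$ and $\kappa(1+\mu)>2\beta/(2\beta+1)$. Then \eqref{eq:approx} holds.
\end{lem}

\begin{proof}
Choose $\kappa'<\kappa$ and $\alpha\in(0,1]$ such that $\kappa'(1+\mu)/s\ge\beta/(2\beta+1)$, where $s=2+2\alpha$. Divide $[0,1]$ into $K=\lceil n^{\kappa'}\rceil$ equal closed intervals $I_1,\dots,I_K$, and let $w_j$ be the increment of $\gamma_0$ over $I_j$. Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_2=1$, and define the unit vector
\[
\tilde q(t)=\sum_{j=1}^K\sqrt{Kw_j}\,\psi(Kt-j+1).
\]
It is smooth and periodic, and $\|\tilde q^{(k)}\|_2=K^k\|\psi^{(k)}\|_2$. By Parseval's identity, $\dist(\tilde q,V_J)=O((K/J)^k)$, which is $O(r_n)$ for a large fixed $k$.

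The nondecreasing continuous functions $\gamma_{\tilde q}$ and $\gamma_0$ agree at the endpoints of each $I_j$. Hence $F_{\tilde q}^2$ and $f_0$ have the same range $[l_j,u_j]$ on $I_j$. For $0\le l<u$, concavity of $x^\alpha$ gives
\[
(\sqrt u-\sqrt l)^s\le u^{\alpha-1}(u-l)^2\le\alpha^{-1}(u-l)(u^\alpha-l^\alpha).
\]
Here $u_j-l_j=O(K^{-\mu})$, and $\sum_j(u_j^\alpha-l_j^\alpha)\le2M\|f_0\|_\infty^\alpha$ because $f_0$ has $2M$ monotone pieces. Therefore
\[
\|F_{\tilde q}-\sqrt{f_0}\|_s^s\le\frac1K\sum_j(\sqrt{u_j}-\sqrt{l_j})^s=O(K^{-1-\mu})=O(r_n^s),
\]
and Lemma~\ref{lem:transfer} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Theorem~\ref{thm:one} it suffices to check \eqref{eq:approx}. In case (i), use Lemma~\ref{lem:bumps} with $\mu=\beta$ and $\kappa=1/(2\beta+1)$; its hypothesis reads $1+\beta>2\beta$. In case (ii), use Lemma~\ref{lem:transfer} with $\alpha=1$ and $\tilde q=q_0$, for which $F_{q_0}=\sqrt{f_0}$.
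\end{proof}

\section{Proof of Theorem \ref{thm:three}}
\label{app:three}

We replace the grid of parameters by a grid of function values.

\begin{lem}
\label{lem:round}
Under Assumption 1, if $1/n\le\omega\le1$, then $\log S_n=O(n^{1/3}\log n)$ uniformly in $J$.
\end{lem}

\begin{proof}
Put $m=\lceil n^{1/3}\rceil$ and $L=\|p_0\|_\infty^{1/2}$. The templates lie between $1/n$ and $\Omega_1\log n$, so $m^{-2}\le\sqrt p\le m^2$ for all $p\in\Fn$. Call the numbers $(j/m)^2$ and $(m/j)^2$, $1\le j\le m$, \emph{levels}. Consecutive levels $a<b$ satisfy
\[
(b-a)^2/a\le36(1+a^2)/m^2 .
\]
Indeed, the left side is at most $9/m^2$ when $a=(j/m)^2<1$, and $b/a-1\le6/(j+1)$ when $a=(m/(j+1))^2$.

Let $U$ be uniform on $(0,1)$. For $z=a^{1-\theta}b^\theta$ between consecutive levels, set $T(z)=b$ if $U<\theta$ and $T(z)=a$ otherwise. Then $T$ is nondecreasing in $z$, and $\E_U\log T(z)=\log z$. Moreover,
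\[
T-z=\frac{(T-z)^2}{T}+z\Big(1-\frac zT\Big)\le\frac{(b-a)^2}{a}+z\log\frac Tz ,
\]
so $\E_UT(z)\le z+36(1+z^2)/m^2$. Fix the sample and $p\in\Fn$, and put $v=T\circ\sqrt p$. We obtain
\[
\E_U\log W(v^2)\ge\log W(p)-\frac{36n}{m^2}\int(1+p)\sqrt{p_0}\ge\log W(p)-72Lm .
\]
Hence $W(p)\le e^{72Lm}W(v^2)$ for some value of $U$, which we now fix.

Since $p$ has at most $2M$ monotone pieces, $[0,1]$ splits into at most $4Mm$ intervals on which $v$ is constant. Partition $[0,1]$ into $m^5$ equal cells, and let $\bar v$ equal the maximum of $v$ on each cell. Then $v\le\bar v\le m^2$, and $\bar v=v$ outside at most $4Mm$ cells. Thus $n\{\rho(\bar v^2)-\rho(v^2)\}\le4MLm$, and so $W(v^2)\le e^{4MLm}W(\bar v^2)$.

The function $\bar v$ is constant on each of at most $8Mm$ blocks of consecutive cells. Listing the level and the last cell of each block shows that it belongs to a fixed family of at most $(2m^6)^{8Mm}$ functions, which depends on neither $p$ nor the sample. Summing \eqref{eq:mean} over this family gives $S_n\le e^{(72+4M)Lm}(2m^6)^{8Mm}$.
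\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemma~\ref{lem:bumps} with $\mu=0$ gives \eqref{eq:approx}. Inequality \eqref{eq:oracle} is valid for every $J$. Since $1/3\le1/(2\beta+1)$, Lemma~\ref{lem:round} can replace Lemma~\ref{lem:grid} in the last step of the proof of Theorem~\ref{thm:one}.
\end{proof}

\section{Proof of Theorem \ref{thm:four}}
\label{app:four}

For any positive constants, the right side of \eqref{eq:main} tends to zero. We show that the left side does not.

\begin{proof}[Proof of (i)]
The template takes values in $[\omega,1]$, so every $p\in\Fn$ satisfies $p\ge\omega$. On $[0,\omega/24]$ we have $p_0\le\omega/4$. Hence $H^2(p,p_0)\ge\omega^2/96$ for all $p\in\Fn$, and the probability in \eqref{eq:main} equals one for large $n$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose a noninteger $\sigma\in(\beta,2\beta-1)$. Since $\sigma+2<2\beta+1$, there is an integer $d\ge2$ with
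\[
\nu:=\frac{d-1}{d(\sigma+2)-1}>\frac1{2\beta+1}.
\]
Put $a=1+d(\sigma-1)>\sigma$. Fix a density $\phi$ that is H\"older of order $\sigma$, satisfies Assumptions 1 and 2, and is proportional to $t^a$ on $[0,1/4]$. For $k\ge3$, put $\ell_k=2^{-k}$ and divide $[\ell_k,2\ell_k]$ into $N_k=\ell_k^{1-d}$ cells of length $h_k=\ell_k^d$. Call this collection $\mathcal I_k$, and write $t_I$ for the left endpoint of a cell $I$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with integral zero. For signs $\xi_I=\pm1$, define
\[
p_\xi(t)=\phi(t)+\tau\sum_{k\ge3}\sum_{I\in\mathcal I_k}\xi_I\,h_k^\sigma\,\chi\Big(\frac{t-t_I}{h_k}\Big).
\]

First we check the assumptions. On $[\ell_k,2\ell_k]$ we have $\phi\asymp\ell_k^a\ge h_k^\sigma$ and $\phi'\asymp\ell_k^{a-1}=h_k^{\sigma-1}$. So for a small fixed $\tau>0$, every $p_\xi$ is a density with $\phi/2\le p_\xi\le2\phi$ that is strictly increasing on $[0,1/4]$ and equals $\phi$ elsewhere. This gives Assumptions 1 and 2. The derivatives of order $\lfloor\sigma\rfloor$ of the summands have disjoint supports, supremum norms tending to zero, and a common H\"older seminorm of order $\sigma-\lfloor\sigma\rfloor$. Their sum has at most twice that seminorm. Thus $p_\xi$ is H\"older of order $\sigma>\beta$, which implies both versions of Assumption 3.

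Next put $n_k=\lceil\ell_k^{1-d(\sigma+2)}\rceil$, so that $N_k\asymp n_k^\nu$. If $\xi$ and $\xi'$ differ only at $I\in\mathcal I_k$, then
\[
\Delta_I:=H^2(p_\xi,p_{\xi'})\asymp h_k^{2\sigma+1}\ell_k^{-a}\asymp1/n_k .
\]
Let $Q,Q'$ be the corresponding joint densities of $n_k$ observations. By Cauchy--Schwarz, the two error probabilities of any test between them sum to at least
\[
\int\min(Q,Q')\ge\frac12\Big(\int\sqrt{QQ'}\Big)^2=\frac12(1-\Delta_I/2)^{2n_k}\ge2c
\]
for a constant $c>0$ and all large $k$.

Finally, let the signs be independent and uniform, and let $\tilde p_n$ be the given estimators. For $I\in\mathcal I_k$, guess $\xi_I$ by choosing whichever of the two possible restrictions of $\sqrt{p_\xi}$ to $I$ is closer to $\sqrt{\tilde p_{n_k}}$ in $\ltwo(I)$. Each guess is wrong with probability at least $c$. Hence, with probability at least $c/2$, the fraction of wrong guesses is at least $c/2$. A wrong guess contributes at least $\Delta_I/4$ to $H^2(\tilde p_{n_k},p_\xi)$. So for some $c'>0$, the probabilities
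\[
\pi_k(\xi)=P_{p_\xi}\big(H^2(\tilde p_{n_k},p_\xi)\ge c'n_k^{\nu-1}\big)
\]
satisfy $\E_\xi\pi_k(\xi)\ge c/2$ for large $k$. Fatou's lemma, applied to $1-\pi_k$, yields a single $\xi$ with $\limsup_k\pi_k(\xi)>0$. Since $(\epsilon_n^*)^2=o(n^{\nu-1})$ for every $M_1$, inequality \eqref{eq:main} fails for $p_0=p_\xi$.
\end{proof}

\end{document}
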